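\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\wdt}{\widetilde}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bD}{\mathbb{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\sO}{O^{\sim}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}
\begin{center}
{\bf On the exact spectral factorization of rational matrix functions:\\
a criterion and a nearly optimal algorithm}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vskip0.5cm
{\small{\bf Abstract.} We determine when the spectral factorization of a rational matrix function can be found exactly, and at what cost. The matrix may have any rank, and zeros and poles on the unit circle are allowed. The coefficients of the normalized factorization generate, over the field of the data, the same field as one explicit real number. For a positive definite polynomial matrix, this number is the geometric mean of the determinant. After a single scalar factorization, an $r\times r$ matrix of order $N$ is factorized deterministically, without finding any roots, in $r^\omega N$ arithmetic operations up to logarithmic factors, where $O(r^\omega)$ is the cost of a matrix product. A lower bound shows that the exponents of both $r$ and $N$ are optimal.}

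\vskip0.2cm\noindent{\small{\em MSC:} 47A68, 15A23, 68W30, 68Q17}

\vskip0.2cm\noindent{\small{\em Keywords:} Matrix spectral factorization, exact computation, paraunitary matrix functions, algebraic complexity}

\section{Introduction}

A spectral factorization of a rational matrix function $S$, nonnegative on the unit circle $\bT$, is a representation
\[
S(\zeta)=S_+(\zeta)S_+^*(\zeta),\qquad \zeta\in\bT,
\]
in which the rational matrix $S_+$ is analytic and of full column rank in the open unit disk $\bD$. It is a basic tool in prediction, control, and the design of filter banks. Most of the available methods approximate $S_+$; see the survey \cite{SK}, the Janashia--Lagvilava algorithm \cite{JLE} and its block version \cite{WEGV}, and the complexity analysis in \cite{DKRS}. Approximation is most delicate when $S$ is singular somewhere on $\bT$, as is typical for wavelets. Ephremidze, Mishuris, and Spitkovsky gave an exact version of the Janashia--Lagvilava algorithm which covers this case.

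\smallskip
{\bf Theorem} (\cite[Th.~1.2]{EMS}). {\em Suppose that an $r\times r$ polynomial matrix function $S$, positive definite a.e.\ on $\bT$, is written as $MM^*$, where $M$ is lower triangular with scalar spectral factors on its diagonal. Given the exact entries of $M$ and their exact poles in $\bD$, one can find $S_+$ exactly.}
\smallskip

This hypothesis asks for the factorization of all $r$ leading principal minors of $S$ and, in general, for the roots of the first $r-1$ of them. It is far from necessary: in Section 9 we give an $S_+$ with integer coefficients for which the poles of $M$ cannot be expressed in radicals. Here we replace the hypothesis by a necessary and sufficient condition, admit rational matrices of any rank, and find the cost of the computation.

Let $K$ be a subfield of $\bC$ closed under conjugation, and let $S\in K(z)^{r\times r}$ be nonnegative on $\bT$ and of rank $k\ge1$. The $r\times k$ factor $S_+$ is unique up to a constant unitary multiplier on the right. To remove this freedom, let $C$ be the first nonsingular $k\times k$ submatrix of $S_+(0)$, in the lexicographic order of the sets of rows, and put $W=S_+C^{-1}$, $D=CC^*$. Then
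\begin{equation}\label{WD}
S=WD\wdt W,\qquad\text{where } \wdt W(z)=W(1/\bar z)^*,
\end{equation}
and $W,D$ depend only on $S$. If some spectral factor has its coefficients in $K$, then so do $W$ and $D$. Conversely, a spectral factor is recovered from \eqref{WD} by the Cholesky decomposition of the constant matrix $D$. For a scalar Laurent polynomial $\chi$, formula \eqref{WD} reads
\begin{equation}\label{scalar}
\chi=\mu(\chi)f_\chi\wdt{f_\chi},\qquad f_\chi(0)=1,\qquad
\mu(\chi)=\exp\Big(\frac1{2\pi}\int_0^{2\pi}\log\chi(e^{i\theta})\,d\theta\Big).
\end{equation}

In the ring $K[z,z^{-1}]$, let $Q$ be the least common denominator of the entries of $S$, and let $\Delta$ be the greatest common divisor of the $k\times k$ minors of $QS$. Both can be chosen nonnegative on $\bT$ (Lemmas \ref{Lden} and \ref{Lrank}), which fixes them up to immaterial positive factors from $K$. We set
\[
\chi=Q\Delta,\qquad f=f_\chi,\qquad \mu=\mu(\chi).
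\]
For a positive definite polynomial matrix we simply take $\chi=\det S$.

\begin{theorem}\label{Th1}
The coefficients of $W$ and $D$ generate over $K$ exactly the field $K(\mu)$, and so do the coefficients of $f$. In particular, the factorization \eqref{WD} is defined over $K$ if and only if the real number $\mu$ belongs to $K$.
\end{theorem}

Let $\omega_0$ be the exponent of matrix multiplication, and fix any $\omega\in(\omega_0,3]$. The symbol $\sO$ denotes a bound up to logarithmic factors. The model of computation is described in Section 2.

\begin{theorem}\label{Th2}
Let $Q$ and $QS$ have order at most $N$, where $N\ge1$. There is a deterministic algorithm which, given $Q$, $QS$, and $f$, computes $W$ and $D$ exactly in $\sO(r^\omega N)$ operations. The function $\chi$ is computed from $Q$ and $QS$ within the same bound.
\end{theorem}

In the setting of \cite{EMS} we have $f=\det M/(\det M)(0)$, so Theorem \ref{Th2} contains the theorem quoted above. Only the product of the diagonal entries of $M$ is needed, and none of the poles. The cost is essentially that of multiplying out the answer, and it is nearly optimal.

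\begin{theorem}\label{Th3}
There are absolute constants $c>0$ and $r_0$ with the following property. Let $r\ge r_0$ and $N\ge2$. Every algorithm which computes $W$ from $S$, $f$, and $\mu$, for all positive definite $r\times r$ Laurent polynomial matrices $S$ of order at most $N$, needs at least $c\,r^{\omega_0}N$ operations in the worst case.
\end{theorem}

Thus the passage from the scalar factorization to the matrix one has complexity $(r^{\omega_0}N)^{1+o(1)}$, whatever the value of $\omega_0$ may be.

\begin{remark}
Theorem \ref{Th1} has several predecessors. Youla's method \cite{You,BF} reduces the matrix problem to the factorization of the entries of the Smith--McMillan form, so the principle that scalar factorizations suffice is classical. Adukov, Adukova, and Mishuris \cite{AAM} proved that the Wiener--Hopf factorization of a matrix polynomial is exact precisely when that of its determinant is, provided the determinant has no zeros on $\bT$. Anai, Hara, Kanno, and Yokoyama \cite{AHKY} parametrize scalar spectral factors by one number, the sum of the stable roots. Theorem \ref{Th1} identifies the smallest possible field, with an explicit generator, under no restriction on $S$.
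\end{remark}

\begin{remark}
We know of no earlier bounds like those in Theorems \ref{Th2} and \ref{Th3}, even for matrices that are nonsingular on $\bT$. For comparison, the triangular factor $M$ generically has on the order of $r^3N$ coefficients, and one dense elimination on a linearization of size $rN$ takes on the order of $(rN)^\omega$ operations.
\end{remark}

Sections 2 and 3 fix the notation and collect known results, and Section 4 contains the lemmas. The three theorems are proved in Sections 5, 6, and 7. In Section 8 we remove the knowledge of poles from the construction of paraunitary matrices in \cite[Th.~1.1]{EMS} and treat the bit complexity over $\bQ(i)$. Examples are given in Section 9.

\section{Notation and definitions}

A rational matrix function is \emph{nonnegative} if its values on $\bT$, away from the poles, are positive semidefinite. It is \emph{positive definite} if, in addition, its determinant is not identically zero. A Laurent polynomial has \emph{order} at most $N$ if it involves only the powers $z^{-N},\dots,z^N$.

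For nonzero polynomials $h$ and $p$, let
\[
h_{[p]}=\gcd(h,p^{\deg h}).
\]
This monic polynomial collects, with their full multiplicities, those zeros of $h$ at which $p$ vanishes. If $p(0)\ne0$, we use the same notation for Laurent polynomials $h$, disregarding powers of $z$. If all zeros of a monic $h\in K[z]$ have even multiplicity, then $\sqrt h$ denotes its monic square root, which again lies in $K[z]$.

For a vector $d$ of nonnegative integers, $|d|$ is the sum of its entries and $\Lambda_d=\diag(z^{d_1},z^{d_2},\dots)$. For a polynomial matrix $A$, we write $\sigma(A)$ for the sum of the degrees of its nonzero columns. The matrix is \emph{column reduced} if the leading coefficient vectors of its columns are linearly independent; \emph{row reduced} matrices are defined similarly. A polynomial combination of the columns of a column reduced matrix which has degree at most $n$ involves only columns of degree at most $n$. This is the predictable degree property \cite[\S6.3]{Kai}.

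A \emph{$d$-minimal kernel basis} of $A$ is a matrix $Z$ whose columns form a basis of the module of polynomial solutions of $Ax=0$, and for which $\Lambda_dZ$ is column reduced. The column degrees $e_l$ of $\Lambda_dZ$ are the \emph{$d$-degrees} of $Z$; thus $\deg Z_{jl}\le e_l-d_j$.

A submodule of $K[z]^{1\times s}$ of rank $s$ has a unique \emph{Hermite basis} $B$. Its rows generate the submodule, it is upper triangular, and each diagonal entry is monic and of larger degree than the rest of its column. The number $\sigma(B)=\deg\det B$ is the codimension of the submodule over $K$.

An \emph{operation} is an addition, subtraction, multiplication, division, conjugation, or test for zero. For fixed $r$ and $N$, an \emph{algorithm} is a finite tree of operations which branches at the tests. Our algorithms use only rational constants. Theorem \ref{Th3} holds even if arbitrary complex constants and comparisons of real numbers are allowed. In Theorem \ref{Th2}, the matrix $W$ is returned as a polynomial matrix divided by a scalar polynomial.

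\section{Preliminary observations}

\subsection*{3.1}
A nonnegative $r\times r$ Laurent polynomial matrix of rank $k$ and order at most $N$ has an $r\times k$ polynomial spectral factor of degree at most $N$, unique up to a constant right unitary multiplier; see \cite{You} and, in this form, \cite[Th.~1]{EL}. Existence and uniqueness for rational $S$ follow on multiplying by $q\wdt q$, where $q$ is a suitable polynomial without zeros in $\bD$.

\subsection*{3.2}
We use the following deterministic algorithms. In (A) and (B), $\nu\ge s$.

\smallskip
(A) Let $A\in K[z]^{t\times s}$, where $s/3\le t\le s$, and let the column degrees of $A$ be bounded by a vector $d$ with $|d|\le\nu$. A $d$-minimal kernel basis of $A$ can be found in $\sO(s^{\omega-1}\nu)$ operations (\cite{ZLS12}; see \cite[Th.~2.5]{LNZ}).

\smallskip
(B) Let $A\in K[z]^{s\times s}$ be nonsingular with $\sigma(A)\le\nu$. Its determinant, as well as the Hermite basis and a row reduced basis of its row module, can be found in $\sO(s^{\omega-1}\nu)$ operations (\cite[Ths.~1.1, 1.2]{LNZ}, \cite[Th.~1.3]{NV}).

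\smallskip
(C) Products, quotients, remainders, greatest common divisors, and monic square roots of polynomials of degree at most $n$ cost $\sO(n)$ operations. Hence so does $h_{[p]}$, by repeated squaring modulo $h$. Products and inverses of $s\times s$ matrix power series modulo $z^n$ cost $\sO(s^\omega n)$ operations; see \cite[Chs.~8--11]{GG}. The first maximal independent set of rows of a constant matrix of size at most $s\times s$ is found in $O(s^\omega)$ operations \cite[Ch.~16]{BCS}.

\subsection*{3.3}
A linear map into a space of complex bilinear forms has \emph{tensor rank} at most $\rho$ if its range lies in the span of $\rho$ forms of rank one. It has \emph{border rank} at most $\rho$ if it is a limit of such maps. By Sch\"onhage's theorem \cite{Sch}, the entries of $n$ independent products of $m\times m$ matrices, $m\ge2$, define a map of border rank at least $nm^{\omega_0}$. The exponent $\omega_0$ is the same over $\bQ$ and over $\bC$. For these facts see \cite[Chs.~15 and 20]{BCS}.

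\section{Some auxiliary lemmas}

The first lemma rests on the extremal property of the product of the largest roots of a polynomial, familiar from the study of Mahler measures (cf.\ \cite{DD}). Zeros on $\bT$ require an additional argument.

\begin{lemma}\label{Lscalar}
If $\chi\in K[z,z^{-1}]$ is nonzero and nonnegative, then the coefficients of $f=f_\chi$ generate over $K$ the field $K(\mu)$, where $\mu=\mu(\chi)$.
\end{lemma}

\begin{proof}
Let $n=\deg f$. By \eqref{scalar}, $\mu$ is the ratio of the coefficients of $z^n$ in $\chi$ and in $f$. It remains to show that $f\in K(\mu)[z]$.

Put $h=z^n\chi$ and $g=z^n\wdt f$, so that $h=\mu fg$, $h(0)\neq0$, and $g$ is monic. Let $\mathcal E$ be the set of monic divisors $v\in\bC[z]$ of $h$ with $\deg v=n$ and $v(0)=h(0)/\mu$. It contains $g$. The zeros of $g$ are all the zeros of $h$ in $\bD$, together with those on $\bT$ taken with half their multiplicities. They are therefore $n$ zeros of $h$ of the smallest possible moduli. For $v\in\mathcal E$, the equality $|v(0)|=|g(0)|$ now forces $v$ to contain all zeros of $h$ in $\bD$, with full multiplicity, and none outside $\overline\bD$.

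Let $b^2$ be the monic factor of $h$ which collects the zeros on $\bT$. By the above, $\gcd(v,h/v)$ divides $b$ for every $v\in\mathcal E$, and it equals $b$ precisely for $v=g$. The Galois group of $h$ over $K(\mu)$ permutes $\mathcal E$ and preserves $\deg\gcd(v,h/v)$. Hence it fixes $g$. Thus $g$ and $f=h/(\mu g)$ belong to $K(\mu)[z]$.
\end{proof}

The next two lemmas reduce the problem to positive definite polynomial matrices.

\begin{lemma}\label{Lden}
The denominator $Q\in K[z,z^{-1}]$ can be chosen nonnegative, and then $f_Q$ is the least common denominator of the entries of $W$.
\end{lemma}

\begin{proof}
Let $q$ be the least common denominator of $W$, with $q(0)=1$. Near a point $a\in\bC$ with $|a|>1$, the matrix $D\wdt W$ is analytic and has an analytic right inverse. Hence $S$ and $W$ have the same pole order at $a$. The identity $\wdt S=S$ shows that $S$ has this pole order at $1/\bar a$ as well. On $\bT$ we have $\|S\|=\|WD^{1/2}\|^2$, so there the pole orders of $S$ are twice those of $W$. Consequently, a least common denominator of $S$ in $K[z,z^{-1}]$ has the form $cz^jq\wdt q$. Dividing it by $z^j$, and then by the constant term, gives a positive multiple of $q\wdt q$ with coefficients in $K$.
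\end{proof}

\begin{lemma}\label{Lrank}
Let $R=QS$ have order at most $N$. Let $\Gamma\in K[z]^{r\times k}$ be a column reduced basis of the module of all polynomial columns in the $K(z)$-span of the columns of $R$. Then $\Gamma$ has rank $k$ at every point of $\bC$, $\deg\Gamma\le2N$, and
\[
R=\Gamma H\wdt\Gamma,
\]
where $H\in K[z,z^{-1}]^{k\times k}$ is positive definite and of order at most $N$. One can take $\Delta=\det H$.
\end{lemma}

\begin{proof}
The quotient of $K[z]^{r\times1}$ by this module is torsion free, hence free. So $\Gamma$ has a polynomial left inverse $\Gamma'$, and has full rank everywhere. The module contains $k$ independent columns of $z^NR$, which gives $\deg\Gamma\le2N$ by the predictable degree property.

From $R=\Gamma\Gamma'R$ and $\wdt R=R$ we get $R=\Gamma H\wdt\Gamma$ with $H=\Gamma'R\wdt{\Gamma'}$. This matrix is nonnegative and has rank $k$. Being column reduced, $\Gamma$ also has a rational left inverse $\Gamma''$ that is bounded at infinity. Therefore $H=\Gamma''R\wdt{\Gamma'}=O(z^N)$ at infinity, and $H=\wdt H$ has order at most $N$.

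Finally, the $k\times k$ minors of $R$ are $\det\Gamma_I\cdot\det H\cdot\wdt{\det\Gamma_J}$, where $I,J$ are sets of $k$ rows, and the minors $\det\Gamma_I$ have no common zero.
\end{proof}

Let $H=W_HD_H\wdt{W_H}$ be the factorization \eqref{WD} of $H$, and let $C$ be the first nonsingular $k\times k$ submatrix of $\Gamma(0)$. By uniqueness,
\begin{equation}\label{reduce}
W=\frac{\Gamma W_HC^{-1}}{f_Q},\qquad D=\frac{CD_HC^*}{\mu(Q)},\qquad \det W_H=f_\Delta .
\end{equation}
The two factors of $f=f_Qf_\Delta$ are easily separated. The polynomial $b_0=\gcd(f,z^{\deg f}\wdt f)$ collects the zeros of $f$ on $\bT$, whence
\begin{equation}\label{separate}
f_Q=\mathrm{const}\cdot Q_{[f/b_0]}\sqrt{Q_{[b_0]}},\qquad f_Q(0)=1,\qquad f_\Delta=f/f_Q .
\end{equation}

Suppose now that $S$ itself is a positive definite Laurent polynomial matrix of order at most $N$. Then $W(0)=I_r$, $\deg W\le N$, and $\det W=f$. Put
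\begin{equation}\label{data}
P=z^NS,\quad Y=z^N\wdt W,\quad g=z^{rN}\wdt f,\quad b=\gcd(f,g),\quad p=g/b.
\end{equation}
Here $Y=z^NI_r+\cdots$ is a monic matrix polynomial, and
\begin{equation}\label{PWDY}
P=WDY,\qquad \det Y=g=pb.
\end{equation}
The zeros of $p$ lie in $\bD$, and those of $b$ lie on $\bT$. It is well known that a monic divisor is determined by local data at its zeros \cite{GLR}. The following lemma expresses these data through $S$ alone, without Jordan chains.

\begin{lemma}\label{Llocal}
Let $v\in\bC[z]^{1\times r}$. The row $vY^{-1}$ is polynomial if and only if

{\rm(i)} $vP^{-1}$ has no poles at the zeros of $p$, and

{\rm(ii)} $vS^{-1}\wdt v$ has no poles at the zeros of $b$.
\end{lemma}

\begin{proof}
The poles of $vY^{-1}$ are among the zeros of $pb$. We have $vY^{-1}=vP^{-1}WD$, and $WD$ is analytic and invertible in $\bD$. This settles the zeros of $p$. On $\bT$ we have $S=Y^*DY$, so that $vS^{-1}\wdt v=\|vY^{-1}D^{-1/2}\|^2$. A rational function has no pole at $\zeta\in\bT$ precisely when it is bounded on an arc around $\zeta$. This settles the zeros of $b$.
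\end{proof}

The remaining lemmas serve the cost estimate. The first two are variants of \cite[Ths.~3.4 and 3.7]{ZLS12} in which the rows, as well as the columns, may have unequal degrees.

\begin{lemma}\label{Ldeg}
Let $A\in K[z]^{t\times s}$ have rank $t<s$, and let $\deg A_{ij}\le a_i+d_j$. The $d$-degrees $e$ of a $d$-minimal kernel basis $Z$ of $A$ satisfy $|e|\le|a|+|d|$.
\end{lemma}

\begin{proof}
Since $\Lambda_dZ$ is column reduced, there is a set $J$ of $s-t$ rows with $|e|=\deg\det Z_J+\sum_{j\in J}d_j$. The maximal minors of $A$ are, up to sign, the complementary maximal minors of $Z$ multiplied by one nonzero rational function. This function is a polynomial, because the maximal minors of a kernel basis are coprime. Hence $\deg\det Z_J\le|a|+\sum_{j\notin J}d_j$.
\end{proof}

\begin{lemma}\label{Lmult}
Let $a,d,e$ be vectors of nonnegative integers with lengths at most $s$ and sums at most $\nu$, where $\nu\ge s$. If $A$ and $Z$ are polynomial matrices with $\deg A_{ij}\le a_i+d_j$ and $\deg Z_{jl}\le e_l-d_j$, then $AZ$ can be computed in $\sO(s^{\omega-1}\nu)$ operations.
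\end{lemma}

\begin{proof}
Let $\theta=\lceil\nu/s\rceil$. The level of a number $w$ is the least integer $\alpha\ge0$ with $w\le2^\alpha\theta$. Each of the three vectors has at most $2s/2^\alpha$ entries of level $\alpha$. Grouping the indices by level leaves $O(\log^3 2s)$ products of blocks. Consider the one in which $a_i,d_j,e_l$ have levels $\alpha,\beta,\gamma$.

If $\beta>\gamma$, the block of $Z$ is zero. Otherwise $\beta\le\lambda$, where $\lambda$ is the median of $\alpha,\beta,\gamma$. If $\alpha>\lambda$, expand each row of the block of $A$ in powers of $z^{2^\lambda\theta}$, replacing it by $O(2^{\alpha-\lambda})$ rows of degree less than $2^\lambda\theta$. If $\gamma>\lambda$, do the same with the columns of the block of $Z$. Both blocks now have degree $O(2^\lambda\theta)$. At least two of the levels are not less than $\lambda$, so two of the three dimensions are $O(s/2^\lambda)$, while the third is $O(s)$. The product splits into $O(2^\lambda)$ square ones, and its cost is
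\[
\sO\big(2^\lambda(s/2^\lambda)^\omega\,2^\lambda\theta\big)\subset\sO(s^\omega\theta),
\]
since $\omega\ge2$. Reassembling the pieces takes only additions.
\end{proof}

\begin{lemma}\label{Lpre}
$($cf.\ \cite{NV}$)$ Let $T\in K[z]^{s\times t}$ with $t\le2s$, and let $B\in K[z]^{t\times t}$ be nonsingular. If $\sigma(T),\sigma(B),s\le\nu$, then the Hermite basis $X$ of
\[
\{v\in K[z]^{1\times s}:\ vT\in K[z]^{1\times t}B\}
\]
can be computed in $\sO(s^{\omega-1}\nu)$ operations, and $\sigma(X)\le\nu$.
\end{lemma}

\begin{proof}
The rows of $\left(\begin{smallmatrix}B&0\\T&I_s\end{smallmatrix}\right)$ generate the vectors $(uB+vT,\,v)$. Compute the Hermite basis of this module by (B). Its last $s$ rows generate the vectors whose first $t$ entries vanish, so $X$ is its lower right block. Also $\sigma(X)=\deg\det X\le\deg\det B\le\nu$.
\end{proof}

\section{Proof of Theorem 1.1}

By Lemma \ref{Lden}, $f_Q$ is the least common denominator of $W$. By \eqref{reduce} and Lemma \ref{Lrank}, $f_\Delta$ is the greatest common divisor of the maximal minors of $f_QW$. Both are normalized by the value $1$ at the origin. Hence the field generated over $K$ by the coefficients of $W$ contains the coefficients of $f$, and these generate $K(\mu)$ by Lemma \ref{Lscalar}.

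It remains to show that $W$ and $D$ are defined over $L=K(\mu)$. This field is closed under conjugation, because $\mu$ is real. By Lemma \ref{Lscalar} and \eqref{separate}, it contains the coefficients of $f_Q$ and $f_\Delta$, and also $\mu(Q)$. In view of \eqref{reduce}, we may assume that $S$ is a positive definite Laurent polynomial matrix, and use the notation \eqref{data}. Then $p,b\in L[z]$. We shall turn Lemma \ref{Llocal} into a linear system over $L$.

Since $\det P=\mu fbp$ and $fb$ is coprime to $p$, condition (i) is equivalent to
\begin{equation}\label{sys1}
v\adj P\equiv0\pmod p .
\end{equation}

To treat (ii), let $S_j$ be the leading $j\times j$ submatrix of $S$, and put $\delta_j=\det S_j$, $\delta_0=1$. Let $c_j$ be the last column of $\adj S_j$, padded with zeros to length $r$. The matrix $G=(c_1,\dots,c_r)$ is upper triangular with diagonal entries $\delta_{j-1}$, and $SG$ is lower triangular with diagonal entries $\delta_j$. So $\wdt GSG$ is lower triangular. Being Hermitian on $\bT$, it equals $\diag(\delta_{j-1}\delta_j)$. Thus
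\[
vS^{-1}\wdt v=\sum_{j=1}^r\frac{|vc_j|^2}{\delta_{j-1}\delta_j}\qquad\text{on }\bT .
\]
The terms are nonnegative, so the sum is bounded on an arc only if each term is. The zeros of $\delta_{j-1}\delta_j$ on $\bT$ have even multiplicity. Therefore (ii) is equivalent to the following congruences in $\bC[z,z^{-1}]$:
\begin{equation}\label{sys2}
vc_j\equiv0\pmod{\beta_j},\qquad \beta_j=\sqrt{(\delta_{j-1}\delta_j)_{[b]}}\in L[z],\qquad j=1,\dots,r.
\end{equation}

Let $v$ be the $i$-th row of $z^NI_r$ plus an unknown row of degree less than $N$. Then \eqref{sys1} and \eqref{sys2} form a linear system over $L$ in $rN$ unknowns. By Lemma \ref{Llocal}, $v$ is a solution if and only if $vY^{-1}$ is polynomial. At infinity $vY^{-1}$ tends to the $i$-th row of $I_r$, so this happens if and only if $v$ is the $i$-th row of $Y$. A linear system over $L$ with a unique complex solution has this solution in $L$. Hence $Y$ is defined over $L$. By \eqref{data} and \eqref{PWDY},
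\begin{equation}\label{recover}
W=z^N\wdt Y,\qquad D=\text{the coefficient of $z^N$ in }W^{-1}P,
\end{equation}
and the theorem follows. \qed

\section{Constructive proof of Theorem 1.2}

The system \eqref{sys1}, \eqref{sys2} is too large for our purpose: the matrices $\adj P$ and $G$ alone may have on the order of $r^3N$ coefficients. We shall find its solutions by repeated halving, without forming it. Replacing $K$ by $K(\mu)$, we assume that $f\in K[z]$.

\subsection*{6.1}
Let $p,b\in K[z]$ be nonzero, with all zeros of $b$ on $\bT$. For a nonsingular $P\in K[z]^{s\times s}$ and a positive definite $H\in K[z,z^{-1}]^{s\times s}$, put
\begin{align*}
\cL(P)&=\{v\in K[z]^{1\times s}: vP^{-1}\text{ has no poles at the zeros of }p\},\\
\cB(H)&=\{v\in K[z]^{1\times s}: vH^{-1}\wdt v\text{ has no poles at the zeros of }b\}.
\end{align*}
Both sets are $K[z]$-modules; for the second one, note that $vH^{-1}\wdt v=\|vH^{-1/2}\|^2$ on $\bT$.

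Let $d$ be a vector of positive integers, so that $|d|\ge s$. We say that $P$ has \emph{weight} $d$ if $\deg P_{ij}\le d_j$ for all $i,j$. We say that $H$ has \emph{weight} $d$ if $H_{ij}$ involves only the powers $z^{-d_i},\dots,z^{d_j}$. The module $\cL(P)$ contains the rows of $P$, and $\cB(H)$ contains the rows of $\Lambda_dH$. The determinants of these matrices have degree at most $2|d|$. Hence the Hermite basis $B$ of either module satisfies
\begin{equation}\label{codim}
\sigma(B)\le2|d|.
\end{equation}

\begin{lemma}\label{Lmain}
Let $P$ and $H$ be $r\times r$ matrices as above, with weights of sum at most $\nu$, and let $\deg p,\deg b\le\nu$. The Hermite bases of $\cL(P)$ and $\cB(H)$ can be computed in $\sO(r^{\omega-1}\nu)$ operations.
\end{lemma}

\begin{proof}
We show that a problem of size $s\ge2$ and weight $d$ reduces, in $\sO(s^{\omega-1}|d|)$ operations, to two problems of the same kind with sizes $s'=\lfloor s/2\rfloor$ and $s''=\lceil s/2\rceil$, whose weights $d',d''$ satisfy
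\begin{equation}\label{double}
|d'|+|d''|\le2|d|.
\end{equation}

\emph{The step for $\cL$.} We use the block diagonalization introduced for matrix inversion in \cite{JV,ZLS15}. Let $A'$ consist of the first $s'$ rows of $P$, and $A''$ of the others. By (A), compute $d$-minimal kernel bases $Z'$ of $A''$ and $Z''$ of $A'$. Let $d'$ and $d''$ be their $d$-degrees. Lemma \ref{Ldeg} with $a=0$ gives \eqref{double}. The two kernels intersect trivially, so $T=(Z',Z'')$ is nonsingular, and
\[
PT=\diag(P',P''),\qquad P'=A'Z',\quad P''=A''Z''.
\]
The blocks have weights $d'$ and $d''$, and are computed by Lemma \ref{Lmult}. Since $vP^{-1}=vT\diag(P',P'')^{-1}$, we obtain
\begin{equation}\label{recL}
\cL(P)=\{v\in K[z]^{1\times s}: vT\in\cL(P')\oplus\cL(P'')\}.
\end{equation}

\emph{The step for $\cB$.} Here the splitting must preserve positivity. Permute the rows and columns of $H$ simultaneously so that $d_1\le\dots\le d_s$; the permutation can be absorbed in the matrix $T$ below. The leading $s'\times s'$ block $H'$ of $H$ has weight $d'=(d_1,\dots,d_{s'})$, and
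\[
|d'|\le|d|/2,\qquad d_{s'}\le2|d|/s .
\]
Let $A$ consist of the first $s'$ rows of $\Lambda_dH$. Its column degrees are bounded by the numbers $d_j+d_{s'}$, whose sum is at most $3|d|$. Adding a constant to all entries of $d$ does not affect $d$-minimality, so (A) yields a $d$-minimal kernel basis $Z$ of $A$ at the required cost. By Lemma \ref{Ldeg}, its $d$-degrees $d''$ satisfy $|d''|\le|d'|+|d|$. This gives \eqref{double}.

Put $H''=\wdt ZHZ$. It is positive definite, because $Z$ has full column rank. Since $\deg Z_{jl}\le d''_l-d_j$, the entry $(HZ)_{il}$ involves only the powers from $z^{-d_i}$ to $z^{d''_l}$, and then $H''$ has weight $d''$. Both products
\[
(\Lambda_dH)Z\qquad\text{and}\qquad \big(\Lambda_{d''}\wdt{HZ}\big)Z=\Lambda_{d''}H''
\]
are covered by Lemma \ref{Lmult}, with $a=d$ and $a=d''$, respectively.

Let $T$ consist of the first $s'$ columns of $I_s$ followed by $Z$. The first $s'$ rows of $HZ$ vanish, so $\wdt THT=\diag(H',H'')$. In particular, $T$ is nonsingular. Writing $vT=(v',v'')$, we get
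\[
vH^{-1}\wdt v=v'(H')^{-1}\wdt{v'}+v''(H'')^{-1}\wdt{v''}.
\]
Both terms are nonnegative on $\bT$, so their poles on $\bT$ cannot cancel. Consequently,
\begin{equation}\label{recB}
\cB(H)=\{v\in K[z]^{1\times s}: vT\in\cB(H')\oplus\cB(H'')\}.
\end{equation}
Note that neither \eqref{recL} nor \eqref{recB} requires $T$ to be invertible at the zeros of $p$ or $b$.

\emph{Combining the halves.} In both cases $\sigma(T)\le2|d|$. If $B',B''$ are the Hermite bases for the two smaller problems, then $\sigma(\diag(B',B''))\le4|d|$ by \eqref{codim} and \eqref{double}. Lemma \ref{Lpre}, applied to \eqref{recL} or \eqref{recB}, completes the step within the claimed cost.

\emph{The total cost.} The depth $\ell$ of the recursion does not exceed $\lceil\log_2r\rceil$. The problems at depth $\ell$ have size at most $2r/2^\ell$, and by \eqref{double} their weights add up to at most $2^\ell\nu$. Their steps together cost
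\[
\sO\big((2r/2^\ell)^{\omega-1}\,2^\ell\nu\big)\subset\sO(r^{\omega-1}\nu).
\]
For $s=1$, the modules $\cL(P)$ and $\cB(H)$ are generated by $P_{[p]}$ and $\sqrt{H_{[b]}}$. There are $r$ such problems, of total weight $O(r\nu)$. By (C), they cost $\sO(r\nu)$ operations in all.
\end{proof}

\subsection*{6.2}
Let $S$ be a positive definite Laurent polynomial matrix of order at most $N$. Compute $p$ and $b$ from \eqref{data}. The matrix $P=z^NS$ has weight $(2N,\dots,2N)$, and $S$ has weight $(N,\dots,N)$. Lemma \ref{Lmain} gives the Hermite bases of $\cL(P)$ and $\cB(S)$. Lemma \ref{Lpre} with $T=(I_r,I_r)$, followed by (B), gives a row reduced basis $X$ of $\cL(P)\cap\cB(S)$.

By Theorem \ref{Th1}, $Y$ is defined over $K$, and by Lemma \ref{Llocal} its rows form a basis of the same module. Since $Y$ is monic, every nonzero element of this module has degree at least $N$. The row degrees of $X$ add up to $\deg\det Y=rN$, so all of them equal $N$. Therefore $X=X_NY$, where $X_N$ is the coefficient of $z^N$ in $X$. This determines $Y$, and \eqref{recover} gives $W$ and $D$ by (C). Each stage takes $\sO(r^\omega N)$ operations.

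\subsection*{6.3}
In the general case we first need the matrices $\Gamma$ and $H$ of Lemma \ref{Lrank}. For $\Gamma$ we use a device from \cite{ZL}. Let $R=QS$ and $d=(2N,\dots,2N)$. By (A), compute a $d$-minimal kernel basis $Z$ of $(z^NR)^T$. If the kernel is zero, take $\Gamma=I_r$. Otherwise the $d$-degrees $e$ of $Z$ satisfy $|e|\le2rN$, by Lemma \ref{Ldeg} applied to $k$ independent rows. The matrix $\Gamma^T$ must be a row reduced basis of $\mathcal N=\{v\in K[z]^{1\times r}:vZ=0\}$. By Lemma \ref{Lpre} and (B), compute a row reduced basis of
\[
\mathcal N'=\{v\in K[z]^{1\times r}:\ z^{e_l+1}\text{ divides }(vZ)_l\text{ for all }l\}.
\]
If $\deg v\le2N$, then $\deg(vZ)_l\le e_l$. So $\mathcal N$ and $\mathcal N'$ have the same elements of degree at most $2N$, and these generate $\mathcal N$ by Lemma \ref{Lrank}. By the predictable degree property, the computed rows of degree at most $2N$ form the required $\Gamma^T$.

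Let $J$ be the set of rows occupied by the submatrix $C$ of $\Gamma(0)$. Then $R_{JJ}=\Gamma_JH\wdt{\Gamma_J}$, and $\Gamma_J(0)=C$ is invertible. The matrices
\[
V=\Gamma_J^{-1}R_{JJ}=H\wdt{\Gamma_J}\qquad\text{and}\qquad H=\Gamma_J^{-1}\wdt V
\]
are Laurent polynomials of order at most $3N$, so they are obtained from $O(N)$ terms of the power series of $\Gamma_J^{-1}$. Now (B) gives $\chi=Q\det H$. Up to this point $f$ has not been used.

Finally, compute $f_Q$ and $f_\Delta$ by \eqref{separate}, and $\mu(Q)$ from $Q=\mu(Q)f_Q\wdt{f_Q}$. Apply 6.2 to $H$ and $f_\Delta$, and substitute the result in \eqref{reduce}. All of this takes $\sO(r^\omega N)$ operations. \qed

\section{Optimality of the algorithm}

We now prove Theorem \ref{Th3}. Following Strassen's method of eliminating divisions \cite{Str}, we extract matrix products from the quadratic Taylor terms of $W$. Two points need care: the algorithm receives $f$ and $\mu$ for free, and it may take an exceptional branch at the point of expansion.

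Let $m=\lfloor r/2\rfloor$ and $n=\lfloor N/2\rfloor$. Let $A$ and $B$ be real $m\times m$ matrix polynomials of degree less than $n$, and let $x$ be the vector of their coefficients. Consider the $r\times r$ matrices
\[
E=\begin{pmatrix}z^{n+1}A&0\\ z^n\wdt B&0\\0&0\end{pmatrix},\qquad S=I_r+E+\wdt E,
\]
where the last row of $E$ is present only for odd $r$. The matrix $E$ is a polynomial of degree at most $N$ with $E(0)=0$, and $S$ is positive definite for small $x$.

Consider the map $(W,D)\mapsto WD\wdt W$ on real pairs with $\deg W\le N$, $W(0)=I_r$, and $D=D^T$. Its differential at $(I_r,I_r)$ is an isomorphism onto the space of real Laurent polynomial matrices $R=\wdt R$ of order at most $N$. Also, any $W$ near $I_r$ is invertible in $\overline\bD$. By the inverse function theorem, the factors $W,D$ of $S$ are real analytic in $x$ near $0$, and so are $f=\det W$ and $\mu=\det D$.

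Comparing the terms of degrees one and two in $x$ in \eqref{WD}, we find
\[
W^{(1)}=E,\qquad D^{(1)}=0,\qquad W^{(2)}+D^{(2)}+\wdt{W^{(2)}}=-E\wdt E .
\]
Let $W_{12}$ be the block of $W$ in rows $1,\dots,m$ and columns $m+1,\dots,2m$. Taking the positive powers of $z$ gives
\begin{equation}\label{quad}
W_{12}^{(2)}(z)=-zA(z)B(z).
\end{equation}

For each entry of $W_{12}(1),\dots,W_{12}(n)$, take its quadratic Taylor term at a point $x$, and keep the part that is bilinear in the increments of $A$ and $B$. These $nm^2$ forms define a linear map $\Phi_x$ from $\bC^{nm^2}$ to the space of bilinear forms, which depends continuously on $x$. The values of $A$ and $B$ at $1,\dots,n$ are independent coordinates. So by \eqref{quad}, $\Phi_0$ is, up to nonzero scalings, the map of $n$ independent products of $m\times m$ matrices.

Suppose that an algorithm uses at most $\tau$ operations. Every ball near $x=0$ contains a smaller ball on which the algorithm follows a single branch. Indeed, at each successive test the tested function either vanishes on the current ball, or is nonzero (of constant sign, for a comparison) on a smaller one. On the final ball all computed quantities are real analytic. Expand them at its center $x$.

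The coefficients of $S$ are affine in $x$ and have no quadratic terms. The other inputs contribute at most $\kappa=rN+1$ real quadratic forms. The quadratic term of a sum, difference, product, or quotient is a linear combination of the quadratic terms of the operands and of at most one product of two linear forms. To allow for conjugation, we include the conjugates of these products. Then all quadratic terms lie in the span of the $\kappa$ forms and of $2\tau$ products. The bilinear part of each product is a sum of at most two forms of rank one. Hence $\Phi_x$ maps a subspace of codimension at most $\kappa$ into the span of $4\tau$ forms of rank one. If $\Pi_x$ is the orthogonal projection onto this subspace, then $\Phi_x\Pi_x$ has tensor rank at most $4\tau$.

Choose such centers $x\to0$ for which the projections $\Pi_x$ converge. The limit $\Pi$ is a projection of corank at most $\kappa$, and $\Phi_0\Pi$ has border rank at most $4\tau$. In particular, its range has dimension at most $4\tau$. Since $\Phi_0$ is injective,
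\begin{equation}\label{low1}
nm^2-\kappa\le4\tau .
\end{equation}
The range of $\Pi$ has a complement spanned by at most $\kappa$ coordinate vectors. Let $\Pi'$ be the projection onto the range of $\Pi$ along this complement. Then $\Phi_0=(\Phi_0\Pi)\Pi'+\Phi_0(I-\Pi')$. The last term has tensor rank at most $\kappa m$, because each entry of a matrix product is a form of rank $m$. By 3.3,
\begin{equation}\label{low2}
nm^{\omega_0}\le4\tau+\kappa m .
\end{equation}

We have $m\ge r/3$, $n\ge N/3$, and $\kappa\le2rN$. For $r\ge108$, inequality \eqref{low1} gives $r^2N\le216\tau$. Since $\kappa m\le r^2N$, inequality \eqref{low2} now gives $r^{\omega_0}N/81\le220\tau$. \qed

\section{Paraunitary matrices and Gaussian rational coefficients}

Let $\phi=(\phi_1,\dots,\phi_{m-1})$ be a row of rational functions which vanish at infinity and have all their poles in $\bD$, and put
\[
F=\begin{pmatrix}I_{m-1}&0\\ \phi&1\end{pmatrix}.
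\]
Assuming that these poles are known exactly, \cite[Th.~1.1]{EMS} constructs the rational matrix $U$ with $U\wdt U=I_m$, $\det U=1$, and $U(1)=I_m$ for which $FU$ is analytic in $\bD$. The assumption can be dropped.

\begin{corollary}
Let the $\phi_j$ belong to $K(z)$ and be given over their monic least common denominator $q$, of degree $n\ge1$. Then $U\in K(z)^{m\times m}$, and $U$ can be computed in $\sO(m^\omega n)$ operations.
\end{corollary}

\begin{proof}
The matrix $FU$ is the spectral factor of $F\wdt F$ which equals $F(1)$ at $z=1$. The polynomial $\rho=z^n\wdt q$ has no zeros in $\overline\bD$, and $\rho(0)=1$. The matrix $S=(qF)\wdt{(qF)}=\rho\wdt\rho F\wdt F$ is a Laurent polynomial of order at most $n$ with determinant $(\rho\wdt\rho)^m$. So $f=\rho^m$ is known, and Theorem \ref{Th2} gives $W$. Now $FU$ differs from $W/\rho$ by a constant right factor, whence
\[
U(z)=\frac{\rho(1)}{\rho(z)}\,F(z)^{-1}W(z)W(1)^{-1}F(1).\qedhere
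\]
\end{proof}

Over $\bQ(i)$, the scalar factor need not be supplied.

\begin{corollary}
Let $S$ be a positive definite Laurent polynomial matrix over $\bQ(i)$, given by the list of all its coefficients.

{\rm(a)} In a polynomial number of bit operations, one can decide whether $W$ and $D$ are defined over $\bQ(i)$, and compute them if they are.

{\rm(b)} There is a spectral factor $S_+$ with coefficients in $\bQ(i)$ if and only if $\mu(\det S)$ is a sum of two squares of rational numbers.
\end{corollary}

\begin{proof}
(a) Let $h$ be the polynomial with $h(0)\ne0$ that differs from $\det S$ by a power of $z$. We claim that $f\in\bQ(i)[z]$ if and only if each irreducible factor of $h$ over $\bQ(i)$ has all its zeros inside $\bT$, all on $\bT$, or all outside $\bT$. If so, then $f$ is, up to a constant, the product of the outside factors with their multiplicities and of the boundary factors with half their multiplicities. Conversely, if $f\in\bQ(i)[z]$, then the three parts $z^{\deg f}\wdt f/b_0$, $b_0^2$, and $f/b_0$ of $h$, with $b_0$ as in \eqref{separate}, are defined over $\bQ(i)$.

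Factoring $h$ takes polynomial time \cite{Lan}. So does counting the zeros of each factor in the three regions, by a M\"obius transformation and Sturm sequences \cite[Ch.~9]{BPR}. By Theorem \ref{Th1}, this decides the question. If the answer is positive, solve \eqref{sys1}, \eqref{sys2} and apply \eqref{recover}. The system has polynomial size, and its coefficients are obtained by a bounded number of successive determinant computations and scalar polynomial operations from (C). Hence this also takes polynomial time.

(b) Necessity follows from $\mu=|\det S_+(0)|^2$. Conversely, if $\mu$ is such a sum, then $W$ and $D$ are defined over $\bQ(i)$ by Theorem \ref{Th1}, and $\det D=\mu$. A positive definite Hermitian form in at least two variables over $\bQ(i)$ is a positive definite rational quadratic form in at least four variables, so it represents $1$ \cite[Ch.~IV, \S3]{Ser}. Splitting off unit vectors successively, we get $D=C\diag(1,\dots,1,\delta)C^*$ with $C$ over $\bQ(i)$. Here $\delta=\mu/|\det C|^2=|\gamma|^2$ for some $\gamma\in\bQ(i)$. Take $S_+=WC\diag(1,\dots,1,\gamma)$.
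\end{proof}

\section{Numerical examples}

\subsection*{9.1}
The singular matrix
\[
S(z)=\begin{pmatrix}2z^{-1}+6+2z&11z^{-1}+22+7z\\7z^{-1}+22+11z&38z^{-1}+84+38z\end{pmatrix}
\]
is factorized in \cite{EMS} by way of a triangular factor involving $\sqrt{3\pm\sqrt5}$. Since $\det S=(1-z^2)(1-z^{-2})$, we have $\mu=1$, and Theorem \ref{Th1} shows that rational numbers suffice. Here $b=z^2-1$, $p=1$, $\beta_1=1$, $\beta_2=b$, and $c_2=(-S_{12},S_{11})^T$. Condition \eqref{sys1} is empty, and \eqref{sys2} becomes
\[
v_2(1)=4v_1(1),\qquad v_2(-1)=2v_1(-1).
\]
The rows of $Y$ are thus $(z-3,\,-8)$ and $(1,\,z+3)$. By \eqref{recover},
\[
W(z)=\begin{pmatrix}1-3z&z\\-8z&1+3z\end{pmatrix},\qquad D=\begin{pmatrix}5&17\\17&58\end{pmatrix}.
\]

\subsection*{9.2}
Let $u=z+z^3+z^6$ and $S=S_+\wdt{S_+}$, where
\[
S_+=\begin{pmatrix}4&u\\u&4\end{pmatrix}.
\]
Since $|u|\le3$ in $\overline\bD$, this is a spectral factorization. With $x=z+z^{-1}$, both diagonal entries of $S$ equal
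\[
h(x)=x^5-4x^3+x^2+2x+17=x(x-1)(x+2)(x^2-x-1)+17 .
\]
Modulo $2$, $h$ is the irreducible polynomial $x^5+x^2+1$. Modulo $17$, it has three distinct linear factors and an irreducible quadratic one. Its Galois group therefore contains a $5$-cycle and a transposition, and is the full symmetric group.

Further, $S_{21}=4(u+\wdt u)$, and $u+\wdt u$ is an integer polynomial in $x$ with the value $6$ at $x=2$. As $h(2)=25$, this polynomial is not divisible by $h$, and hence is coprime to it. So the five zeros of $S_{11}$ in $\bD$ are poles of the entry $M_{21}=S_{21}/\wdt{M_{11}}$ of the triangular factor. None of them can be expressed in radicals, and interchanging the two coordinates leaves $S$ unchanged. The algorithm of Section 6, started from $f=1-u^2/16$, returns $W=S_+/4$ and $D=16I_2$ without leaving $\bQ$.

\end{document}
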